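# Beyond the Uniform Design: A Sharp Threshold for the Weighted Ridge Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which input distributions the weighted ridge method of Maran and Szepesvári removes the amplification of misspecification in polynomial regression. Their estimator competes with an oracle, which they bound for exactly uniform inputs. We allow every density on $[-1,1]$ within constant factors of $(1-x^2)^a$, with no smoothness, and find a threshold at the semicircle law $a=1/2$.

For $a<1/2$, doubling the number $d$ of features always gives amplification $\mathcal O(1)$. This covers all densities bounded above and below. For $a>1/2$, the worst-case amplification is $d^{a-1/2}$ up to logarithms. The lower bound holds for an arbitrarily small continuous perturbation of the density and any number of auxiliary monomials. For this density, no multiplier summation method recovers every continuous function uniformly from its orthogonal expansion. Finally, ridge regression with the same features, penalized in a fixed basis, has bounded amplification on both sides of the threshold.

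## 1 Introduction

Bandit and reinforcement learning algorithms need regression estimates that are accurate at every input. Under misspecification, the uniform error of least squares can far exceed that of the best approximation [Du et al., 2020, Lattimore et al., 2020]. Maran and Szepesvári [2026] measure this amplification by a Lebesgue constant and propose the Best Weighted Regularizer (BWR) to reduce it. BWR adds auxiliary features, orthogonalizes them against the inputs, and learns how much to shrink each new coordinate. With enough data it matches an oracle that picks the best shrinkage.

The value of this guarantee depends on the size of the oracle's constant. For polynomials they show that it is bounded when the inputs are uniform. But BWR is meant for an unknown input distribution, and Lebesgue constants are fragile. Their arXiv version (Theorem 5) has features for which a small change of density makes that of least squares exponentially large. *Does the oracle's guarantee survive when the density is known only up to constant factors?*

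Our first contribution answers this question for symmetric Beta-type designs. The answer is yes if the density vanishes more slowly than a square root at the endpoints, and no if it vanishes faster. We also determine the growth exponent in the second case. Our second contribution traces the failure to the orthogonalization step: it disappears when the penalty is fixed in advance.

## 2 Problem Formulation

The inputs have law $\mu$ on $[-1,1]$. The base features are $1,\dots,x^{d-1}$ and the auxiliary features are $x^d,\dots,x^{D-1}$. We write $\mathcal E_\infty(f)$ for the uniform distance from a bounded target $f$ to the polynomials of degree less than $d$.

Gram–Schmidt in $L^2(\mu)$ produces orthonormal polynomials $p_0,p_1,\dots$. The weighted ridge operators are

$$
\Pi^{\rm Ridge}_{\boldsymbol\alpha,\mu}f=\sum_{k<D}\alpha_k\langle f,p_k\rangle_\mu\,p_k,
\qquad
\boldsymbol\alpha\in\mathcal A_d^D=\{\boldsymbol\alpha\in[0,1]^D:\alpha_k=1\text{ for }k<d\}.
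$$

The Lebesgue constant $\Lambda_{\boldsymbol\alpha,\mu}$ is the operator norm on bounded functions. The worst ratio of the operator's uniform error to $\mathcal E_\infty(f)$ lies within $1$ of $\Lambda_{\boldsymbol\alpha,\mu}$. We study

$$
\Lambda^{\rm Oracle}_\mu(d,D)=\min_{\boldsymbol\alpha\in\mathcal A_d^D}\Lambda_{\boldsymbol\alpha,\mu}.
$$

Fix $a>-1/2$, and let $\nu_a$ be the probability measure with density proportional to $(1-x^2)^a$.

**Assumption 1** (Comparable design). *We have $d\mu=g\,d\nu_a$, where $g$ is measurable and $\kappa^{-1}\le g\le\kappa$.*

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $a$ and $\kappa$. When $g=1$, smoothly decaying weights give $\Lambda^{\rm Oracle}_\mu(d,2d)\le C$ for every $a$; see (16). We address two questions.

- **Q1** How large can the oracle constant be under Assumption 1?
- **Q2** When it is large, can another penalty on the same features do better?

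## 3 Characterizing the behavior of the oracle

All proofs are in the appendices. We begin with the guarantee.

**Theorem 1.** *Under Assumption 1, for every $d\ge2$,*

$$
\Lambda^{\rm Oracle}_\mu(d,2d)\le C\begin{cases}1,&a<1/2,\\ \log d,&a=1/2,\\ d^{a-1/2},&a>1/2.\end{cases}
$$

The weights in the proof depend on $\mu$. They average least-squares projections, skipping the degrees at which the orthogonal polynomials behave atypically at either endpoint. The main estimate shows that the logarithms of these endpoint values have half a derivative, in mean square, as functions of the degree. This holds however rough $g$ is.

The exponent cannot be improved, even with more features.

**Theorem 2.** *Let $a>1/2$ and $0<\eta<1$. There is a probability measure $d\mu=g\,d\nu_a$, with $g$ continuous and $\|g-1\|_\infty\le\eta$, such that for all $D\ge d\ge2$,*

$$
\Lambda^{\rm Oracle}_\mu(d,D)\ge c_{a,\eta}\frac{d^{a-1/2}}{(\log d)^{5/2}}.
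$$

*The bound remains true if the auxiliary weights may be arbitrary real numbers.*

Stability at $x=1$ forces $\boldsymbol\alpha$ to nearly satisfy one difference equation, and stability at $x=-1$ forces another. For a symmetric design the equations coincide. We perturb the design so that their only common solutions are constant, whereas $\boldsymbol\alpha$ must descend from one to zero.

These theorems answer **Q1**, up to logarithmic factors when $a\ge1/2$. The construction also shows that Fejér's theorem has no analogue for this orthogonal system.

**Corollary 3.** *Let $\mu$ be the measure of Theorem 2. Let $T_1,T_2,\dots$ be bounded operators on $C[-1,1]$ with $T_jp_k=\alpha_k^{(j)}p_k$ and $\lim_k\alpha_k^{(j)}=0$ for each $j$. Then, for some continuous $f$, the sequence $T_jf$ does not converge uniformly to $f$.*

This includes Cesàro means of every order, smooth filters, and multipliers tailored to $\mu$.

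## 4 Regularizing in a fixed basis

Let $q_k$ be the orthonormal polynomials of $\nu_a$. Fix, once and for all, a smooth $h:[0,\infty)\to[0,1]$ that equals one on $[0,1]$, is positive on $[0,2)$, and vanishes on $[2,\infty)$. Given data $(x_t,y_t)_{t\le n}$, define

$$
\hat f_n=\arg\min_{\deg P<2d}\ \frac1n\sum_{t=1}^n(y_t-P(x_t))^2+\sum_{k<2d}\big(h(k/d)^{-2}-1\big)\langle P,q_k\rangle_{\nu_a}^2. \tag{1}
$$

As in BWR, the base features are unpenalized. The estimator uses $a$, but neither $g$ nor $\kappa$.

**Theorem 4.** *Let Assumption 1 hold. Suppose the data are i.i.d., $x_t\sim\mu$, and $y_t-f(x_t)$ is centered and $\sigma$-subgaussian given $x_t$. If $0<\delta<1$ and $n\ge Cd^{2a+2}\log(2d/\delta)$, then with probability at least $1-\delta$,*

$$
\|\hat f_n-f\|_\infty\le C\,\mathcal E_\infty(f)+C\sigma d^{a+1}\sqrt{\frac{\log(2d/\delta)}n}.
$$

This answers **Q2**. The obstruction in Theorem 2 comes from requiring the penalty to be diagonal in the orthonormal basis of the actual design.

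## 5 Case study: flat and parabolic designs

**Flat designs ($a=0$).** Theorem 1 and the oracle inequality of Maran and Szepesvári show that BWR has bounded amplification in the large-sample limit for every density bounded above and below. Their inequality controls the cost of estimating the Lebesgue constant once $n$ is of order $d^4$, up to logarithms. Theorem 4 applies from $n\asymp d^2\log d$.

**Parabolic designs ($a=1$).** For the density $\frac34(1-x^2)$ the oracle constant is bounded. Changing this density by at most one percent, continuously, can raise it to $\sqrt d$ up to logarithms, for all $D$ at once.

| Worst case under Assumption 1 | $a<0$ | $a=0$ | $0<a<1/2$ | $a>1/2$ |
|---|---|---|---|---|
| Bound from Freud's argument | $\mathcal O(1)$ | $\mathcal O(\sqrt{\log d})$ | $\mathcal O(d^a)$ | $\mathcal O(d^a)$ |
| Oracle | $\mathcal O(1)$ | $\mathcal O(1)$ | $\mathcal O(1)$ | $\widetilde\Theta(d^{a-1/2})$ |
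| Estimator (1) | $\mathcal O(1)$ | $\mathcal O(1)$ | $\mathcal O(1)$ | $\mathcal O(1)$ |

Table 1: Amplification with $2d$ features.

## 6 Related works

**Summability.** For exact Jacobi weights, bounded Cesàro and de la Vallée Poussin means are known [Szegő, 1939, Petrushev and Xu, 2005, Themistoclakis and Van Barel, 2017]. The closest work for rough weights is Freud [1952]; see also Nevai [1986]. His argument combines the Christoffel–Darboux formula with Bessel's inequality. Applied on the circle, it gives the first row of Table 1. We use it near the evaluation point and improve it away from that point. We know of no earlier statement of the threshold or of Corollary 3.

**Steklov's problem.** Individual orthogonal polynomials can be large for weights bounded below, and even for weights bounded on both sides [Aptekarev et al., 2016, Denisov, 2016]. Such examples do not by themselves defeat an oracle that can avoid bad degrees. Our Lemma 3 is related to the Muckenhoupt estimates of Bessonov [2017] and the entropy estimates of Bessonov and Denisov [2020]. Martingale and Prüfer arguments for decaying random perturbations are standard [Kiselev et al., 1998].

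**Localized kernels.** Theorem 4 uses the weight-conjugation idea of Combes and Thomas [1973]. Another route to stable approximation from scattered data is to compute positive quadrature weights first, as Mhaskar et al. [2001] do on the sphere. Estimator (1) needs no such step.

## 7 Conclusion

For polynomial features, the weighted ridge oracle tolerates every bounded change of density below the semicircle threshold. Above it, an arbitrarily small change can cost $d^{a-1/2}$ up to logarithms, and a fixed penalty avoids this cost. We have not removed the logarithm in Theorem 2, nor decided whether the oracle is always bounded at exactly $a=1/2$.

## References

- A. Aptekarev, S. Denisov, D. Tulyakov. On a problem by Steklov. *J. Amer. Math. Soc.*, 2016.
- R. Bessonov. On recurrence coefficients of Steklov measures. arXiv:1702.06904, 2017.
- R. Bessonov, S. Denisov. A spectral Szegő theorem on the real line. *Adv. Math.*, 2020.
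- J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.
- S. Denisov. The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,1/w\in L^\infty(\mathbb T)$. arXiv:1611.00267, 2016.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- G. Freud. Über die starke $(C,1)$-Summierbarkeit von orthogonalen Polynomreihen. *Acta Math. Acad. Sci. Hungar.*, 1952.
- A. Kiselev, Y. Last, B. Simon. Modified Prüfer and EFGP transforms and the spectral analysis of one-dimensional Schrödinger operators. *Comm. Math. Phys.*, 1998.
- G. Kyriazis, P. Petrushev, Y. Xu. Jacobi decomposition of weighted Triebel–Lizorkin and Besov spaces. *Studia Math.*, 2008.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
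- D. Maran, C. Szepesvári. Beyond least squares: uniform approximation and the hidden cost of misspecification. arXiv:2612.22499, 2026.
- H. Mhaskar, F. Narcowich, J. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.*, 2001.
- P. Nevai. Géza Freud, orthogonal polynomials and Christoffel functions. A case study. *J. Approx. Theory*, 1986.
- P. Petrushev, Y. Xu. Localized polynomial frames on the interval with Jacobi weights. *J. Fourier Anal. Appl.*, 2005.
- B. Simon. *Orthogonal Polynomials on the Unit Circle*. AMS, 2005.
- G. Szegő. *Orthogonal Polynomials*. AMS, 1939.
- W. Themistoclakis, M. Van Barel. Generalized de la Vallée Poussin approximations on $[-1,1]$. *Numer. Algorithms*, 2017.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

# A General-interest results

Put $\lambda=a+1/2$ and $m=2a+2>1$. We write $\mathrm i$ for the imaginary unit and identify $\mathbb C$ with $\mathbb R^2$.

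Let $\tilde\mu$ be the even probability measure on $(-\pi,\pi]$ whose image under cosine is $\mu$. Under Assumption 1, its density is comparable to $|\sin\theta|^{m-1}$. Let $\varphi_j$ be its orthonormal polynomials in $z=e^{\mathrm i\theta}$, and set

$$
\varphi_j^*(z)=z^j\varphi_j(1/z),\qquad
\psi_j(\theta)=e^{-\mathrm ij\theta/2}\varphi_j(e^{\mathrm i\theta}),\qquad
K_j(z)=\sum_{i<j}|\varphi_i(z)|^2.
$$

We use the following facts [Simon, 2005, Sections 1.5–1.7, 2.2 and 13.1].

**Recursion.** The $\varphi_j$ have real coefficients, their zeros lie in the open unit disc, and

$$
\varphi_{j+1}=z\varphi_j\cosh t_j-\varphi_j^*\sinh t_j,\qquad
\varphi_{j+1}^*=\varphi_j^*\cosh t_j-z\varphi_j\sinh t_j.
$$

The numbers $\gamma_j=\tanh t_j$ are the Verblunsky coefficients. Every sequence in $(-1,1)$ arises from a unique even probability measure, the weak limit of $d\theta/(2\pi|\psi_j|^2)$. For $\nu_a$, we have $\gamma_{2k}=0$ and $\gamma_{2k-1}=-\lambda/(k+\lambda)$. With the real-linear map $E_t(u+\mathrm iv)=e^{-t}u+\mathrm ie^tv$, the recursion becomes

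$$
\psi_0=1,\qquad \psi_{j+1}=E_{t_j}(e^{\mathrm i\theta/2}\psi_j). \tag{2}
$$

**Christoffel–Darboux formula.**

$$
(1-z\bar\zeta)\sum_{i<j}\varphi_i(z)\overline{\varphi_i(\zeta)}
=\varphi_j^*(z)\overline{\varphi_j^*(\zeta)}-\varphi_j(z)\overline{\varphi_j(\zeta)}. \tag{3}
$$

**Szegő–Geronimus relations.** The function $p_k(\cos\theta)$ is proportional to $\operatorname{Re}\psi_{2k}(\theta)$. With $\gamma_{-1}=-1$, the normalized polynomials $R_k^\pm=p_k/p_k(\pm1)$ satisfy $L^\pm R^\pm=\pm xR^\pm$, where

$$
(L^\pm u)_k=u_k+\tfrac12(1-\gamma_{2k-1})(1\mp\gamma_{2k})(u_{k+1}-u_k)-\tfrac12(1+\gamma_{2k-1})(1\pm\gamma_{2k-2})(u_k-u_{k-1}). \tag{4}
$$

**Lemma 1.** *The $\psi_j$ are orthonormal on $\mathbb R/4\pi\mathbb Z$ for the periodic extension of $\tilde\mu/2$. If $\Pi_k$ is the $L^2(\mu)$ projection onto degrees less than $k$ and $j=2k-1$, then*

$$
\Pi_kf(\cos\theta)=\int\frac{\operatorname{Im}\big(\overline{\psi_j(\theta)}\psi_j(\omega)\big)}{\sin((\omega-\theta)/2)}f(\cos\omega)\,d\tilde\mu(\omega).
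$$

*This kernel has squared $L^2(\tilde\mu)$ norm $K_j(e^{\mathrm i\theta})$.*

*Proof.* Since $\psi_j(\theta+2\pi)=(-1)^j\psi_j(\theta)$, indices of different parity give orthogonal functions. For $i<j$ of equal parity, $\varphi_j$ is orthogonal to $z^{(j-i)/2}\varphi_i$. By (3), the displayed kernel is the reproducing kernel of the trigonometric polynomials of degree less than $k$. The corresponding projection preserves evenness. ∎

**Lemma 2.** *Under Assumption 1, for integers $\ell\ge1$ and $r=1-1/(2\ell)$,*

$$
K_\ell(e^{\mathrm i\theta})\le C\ell(|\sin\theta|+1/\ell)^{1-m},
\qquad c\ell^m\le K_\ell(r)\le K_\infty(r)\le C\ell^m.
$$

*Proof.* Recall that $K_\ell(z)$ is the maximum of $|P(z)|^2/\|P\|_{\tilde\mu}^2$ over $\deg P<\ell$. Point evaluation of $P(z)(1-z^2)^\lambda$ in the Hardy space $H^2$ gives

$$
K_\infty(z)\le C|1-z^2|^{1-m}/(1-|z|^2),\qquad |z|<1.
$$

This bounds $K_\infty(r)$. Next, $|1-\zeta|\le r^{-1}|1-r\zeta|$ for $|\zeta|\le1$. Factoring $\varphi_j^*$ therefore gives $|\varphi_j(e^{\mathrm i\theta})|\le2|\varphi_j^*(re^{\mathrm i\theta})|$ for $j<\ell$. By (3), $K_\ell(e^{\mathrm i\theta})\le8K_\infty(re^{\mathrm i\theta})$, which proves the first claim.

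For the lower bound take $P=(1+\dots+z^{b-1})^{\lceil m\rceil}$ with $b=\lceil\ell/\lceil m\rceil\rceil$. Then $P(r)\ge(b/2)^{\lceil m\rceil}$ and $\|P\|_{\tilde\mu}^2\le Cb^{2\lceil m\rceil-m}$. ∎

# B Proofs from Section 3

## B.1 Choosing the weights

Let $s_j=\log\psi_j(0)=-\sum_{i<j}t_i$.

**Lemma 3.** *For every $\ell\ge1$ there is a decomposition $s_j=y_j+z_j$ such that, with $Z_j=\sum_{i=j}^{j+\ell-1}|z_{i+1}-z_i|$,*

$$
\sum_{j\ge\ell}\sinh^2y_j\le C\ell,\qquad \sup_{j\ge\ell}Z_j\le C,\qquad \sum_{j\ge\ell}Z_j^2\le C\ell.
$$

*In particular, $\sum_{j\ge\ell}|s_{j+\ell}-s_j|^2\le C\ell$.*

*Proof.* Put $r=1-1/(2\ell)$ and define $y_j$ by $\tanh y_j=\varphi_j(r)/\varphi_j^*(r)$ for $j\ge1$. By (3),

$$
\sinh^2y_j=\frac{\varphi_j(r)^2}{(1-r^2)K_j(r)}.
$$

The sum over $j\ge\ell$ is at most $2\ell K_\infty(r)/K_\ell(r)\le C\ell$.

The recursion gives $y_{j+1}=\operatorname{artanh}(r\tanh y_j)-t_j$. Hence $z_j=s_j-y_j$ satisfies

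$$
|z_{j+1}-z_j|=|y_j-\operatorname{artanh}(r\tanh y_j)|\le\ell^{-1}|\sinh y_j|\cosh y_j.
$$

For $j\ge\ell$, the average of $\cosh^2y_i$ over $j\le i<j+\ell$ is bounded. Cauchy–Schwarz gives $Z_j^2\le C\ell^{-1}\sum_{i=j}^{j+\ell-1}\sinh^2y_i$, and the remaining claims follow. ∎

**Lemma 4.** *There are $\bar s\in\mathbb R$ and weights $\beta_j\in[0,1]$, supported on $2d<j<4d$, with the following properties. Call $j$ active if $\beta_j>0$. For all $1\le\ell\le d$:*

1. *$\sum_{j\text{ odd}}\beta_j\ge cd$.*
2. *$\sum_j|\beta_j-\beta_{j-\ell}|^2\le C\ell$.*
3. *For active $j$, $|s_j-\bar s|\le C$ and $\sum_{|i-j|\le\ell}e^{2|s_i-\bar s|}\le C\ell$.*
4. *$\sum_{j\text{ active}}(e^{|s_j-s_{j-\ell}|}-1)^2\le C\ell$.*

*The same weights have these properties for the reflection of $\mu$, with its own $s_j$ and $\bar s$.*

*Proof.* Let $\bar s=z_d$ in the decomposition at scale $d$. Then $\sum_{j=d}^{5d}|s_j-\bar s|^2\le Cd$. For $2d\le j\le4d$, define

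$$
G_j=\max_{0\le\ell\le d}\frac1{2\ell+1}\sum_{|i-j|\le\ell}|s_i-\bar s|.
$$

The discrete Hardy–Littlewood maximal operator is bounded on $\ell^2$. Together with sublinearity and Lemma 3, this gives $\sum G_j^2\le Cd$ and $\sum|G_{j+\ell}-G_j|^2\le C\ell$, with indices in $[2d,4d]$. Define $G_j'$ likewise for the reflected design, and put

$$
\beta_j=\big(1-|j-3d|/d\big)_+\big(1-(G_j+G_j')/H\big)_+.
$$

A sufficiently large constant $H$ gives property 1. Property 2 follows from the difference bounds on $G,G'$, since the first factor is $1/d$-Lipschitz.

Let $j$ be active and use the decomposition at scale $\ell$. On $[j-\ell,j+\ell]$, the averages of $|s_i-\bar s|$ and $|y_i|$ are bounded, as is the oscillation of $z_i$. Thus $|z_i-\bar s|\le C$ throughout this window. Since also $|s_j-\bar s|\le G_j\le H$, we obtain property 3 and $|y_j|\le C$. Consequently

$$
e^{|s_j-s_{j-\ell}|}-1\le C\big(|\sinh y_{j-\ell}|+|y_j|+Z_{j-\ell}\big),
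$$

which gives property 4. The construction is symmetric under reflection. ∎

## B.2 Proof of Theorem 1

For a finitely supported complex sequence $u$, write

$$
[u](\omega)=\sum_j\bar u_j\psi_j(\omega),\qquad (Su)_j=E_{-t_j}u_{j+1}.
$$

By Lemma 1, the $L^2$ norm of $[u]$ on $\mathbb R/4\pi\mathbb Z$ equals $\|u\|_2$.

**Lemma 5.** *Let $\Gamma_\ell=\{\omega:|e^{\mathrm i\omega/2}-1|\ge1/(2\ell)\}$. If $v$ is supported on $j>\ell$, then*

$$
\|[v]\|_{L^2(\Gamma_\ell)}\le6\max_{u\in\{v,\mathrm iv\}}\ \max_{1\le\tau\le\ell}\|S^\tau u-u\|_2.
$$

*Proof.* The maps $E_t$ preserve the form $\operatorname{Im}(\bar uw)$. So (2) gives, whenever $u_0=0$,

$$
\operatorname{Im}\big((e^{\mathrm i\omega/2}-1)[Su]\big)=\operatorname{Im}[u-Su].
$$

Apply this to $u'=\ell^{-1}\sum_{\tau=0}^{\ell-1}S^\tau u$, for which $u'-Su'=(u-S^\ell u)/\ell$. Writing $\zeta=(e^{\mathrm i\omega/2}-1)/|e^{\mathrm i\omega/2}-1|$, we obtain

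$$
\|\operatorname{Im}(\zeta[u])\|_{L^2(\Gamma_\ell)}\le\|u-Su'\|_2+2\|u-S^\ell u\|_2\le3\max_{\tau\le\ell}\|S^\tau u-u\|_2.
$$

The choices $u=v$ and $u=\mathrm iv$ control the imaginary and real parts of $\zeta[v]$. ∎

*Proof of Theorem 1.* Let $T$ be the average of the projections $\Pi_k$ with weights proportional to $\beta_{2k-1}$. It equals $\Pi^{\rm Ridge}_{\boldsymbol\alpha,\mu}$ for some $\boldsymbol\alpha\in\mathcal A_d^{2d}$. By reflection, it suffices to bound $Tf(\cos\theta)$ for $0\le\theta\le\pi/2$. Set

$$
M=\lceil(\theta+1/d)^{-1}\rceil,\qquad v_j=\beta_j\psi_j(\theta).
$$

Then $M\le d$ and $M\theta\le3$. Lemma 2 gives

$$
\|v\|_2^2\le\sum_{j\le5d}|\psi_j(\theta)|^2\le CdM^{m-1}. \tag{5}
$$

By Lemma 1 and property 1, the kernel $\mathcal K$ of $T$ at $\theta$ satisfies

$$
|\mathcal K(\omega)|\le\frac Cd\,\frac{|[v](\omega)|+|[v](\omega+2\pi)|}{|\sin((\omega-\theta)/2)|}. \tag{6}
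$$

We must bound its $L^1(\tilde\mu)$ norm.

**Step 1: active degrees.** Write $\psi_j=\psi_j(\theta)$ and $\hat\psi_j=E_{s_j-\bar s}\psi_j$. By (2), the map from $\hat\psi_i$ to $\hat\psi_{i+1}$ is a rotation by $\theta/2$ conjugated by $E_{s_i-\bar s}$. This map and its inverse are within $\theta e^{2|s_i-\bar s|}$ of the identity. For active $j$ and $|i-j|\le\ell\le M$, property 3 therefore gives

$$
|\hat\psi_i-\hat\psi_j|\le C(\ell/M)|\psi_j|,\qquad |\hat\psi_i|\ge c|\psi_j|. \tag{7}
$$

At least half of the indices with $|i-j|\le M$ have $|s_i-\bar s|\le C$, and hence $|\psi_i|\ge c|\psi_j|$. By (5),

$$
|\psi_j|^2\le CdM^{m-2}\qquad\text{for active }j. \tag{8}
$$

**Step 2: the tail estimate.** Let $u=\iota v$ with $\iota\in\{1,\mathrm i\}$, and let $\tau\le\ell\le M$. Then

$$
(S^\tau u-u)_{j-\tau}=\beta_jE_{s_j-s_{j-\tau}}(\iota\psi_j)-\beta_{j-\tau}\iota\psi_{j-\tau}.
$$

If $j$ is inactive, this has modulus $|\beta_j-\beta_{j-\tau}||\psi_{j-\tau}|$, and it vanishes unless $j-\tau$ is active. If $j$ is active, it equals

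$$
\beta_j(E_{s_j-s_{j-\tau}}-I)(\iota\psi_j)+(\beta_j-\beta_{j-\tau})\iota\psi_j+\beta_{j-\tau}\iota(\psi_j-\psi_{j-\tau}).
$$

The last term occurs only when both indices are active. By (7), it is then at most $C(|s_j-s_{j-\tau}|+\ell/M)|\psi_j|$. Properties 2 and 4, with (5) and (8), give

$$
\|S^\tau u-u\|_2^2\le Cd\ell M^{m-2}+C(\ell/M)^2dM^{m-1}\le Cd\ell M^{m-2}.
$$

By Lemma 5,

$$
\|[v]\|_{L^2(\Gamma_\ell)}^2\le Cd\ell M^{m-2}. \tag{9}
$$

**Step 3: integration.** For dyadic $1\le\ell\le M/4$, let $A_\ell=\{\pi/(2\ell)<|\omega|\le\pi/\ell\}$. On this set $|\omega|\ge2\theta$, the sine in (6) has modulus at least $c/\ell$, and both $\omega$ and $\omega+2\pi$ lie in $\Gamma_\ell$. Also $\tilde\mu(A_\ell)\le C\ell^{-m}$. Cauchy–Schwarz and (9) give

$$
\int_{A_\ell}|\mathcal K|\,d\tilde\mu\le\frac Cd\,\ell^{1-m/2}\sqrt{d\ell M^{m-2}}=C\sqrt{M/d}\,(M/\ell)^{a-1/2}.
$$

Summing over dyadic $\ell$ gives the three bounds in the theorem.

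The remaining angles satisfy $|\omega|\le4\pi/M$, so the density of $\tilde\mu$ there is at most $CM^{1-m}$. Those with $|\omega-\theta|\le1/d$ have measure at most $CM^{1-m}/d$. They contribute at most $C$, since $\|\mathcal K\|_{\tilde\mu}^2\le CdM^{m-1}$ by Lemma 1 and (5). By (6), the others contribute at most $Cd^{-1}\|v\|_2(dM^{1-m})^{1/2}\le C$. ∎

## B.3 Constructing the design for Theorem 2

Here constants depend only on $a$. A superscript $0$ refers to $\nu_a$. Let $\Phi_{k,k'}(\theta)$ be the product of the maps (2) for $\nu_a$ from index $2k'$ to index $2k$. Each double step is

$$
u\mapsto E_{-r_k}(e^{\mathrm i\theta}u),\qquad r_k=\tfrac12\log(1+2\lambda/k).
$$

In particular, $w_k:=\psi_{2k}^0(0)\asymp k^\lambda$.

**Lemma 6.** *For $k\ge k'\ge1$ and all $\theta$,*

$$
|\psi_{2k}^0|\asymp\min(k,1/|\sin\theta|)^\lambda,\qquad \|\Phi_{k,k'}\|\le C|\psi_{2k}^0|/|\psi_{2k'}^0|.
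$$

*Moreover, for $u\ne0$ and $\sin\theta\ne0$,*

$$
\big|\log|\Phi_{k,k'}u|-\log|u|\big|\le C/(k'|\sin\theta|). \tag{10}
$$

*Proof.* By symmetry assume $0\le\theta\le\pi/2$. If a solution $u_k$ has argument $\vartheta_k$, then

$$
\log\frac{|u_k|}{|u_{k-1}|}=r_k\cos(2\vartheta_{k-1}+2\theta)+O(k^{-2}),\qquad \vartheta_k=\vartheta_{k-1}+\theta+O(1/k).
$$

Furthermore,

$$
2\sin\theta\cos(2\vartheta_{k-1}+2\theta)=\sin(2\vartheta_k+\theta)-\sin(2\vartheta_{k-1}+\theta)+O(1/k).
$$

Since $r_k$ decreases and is $O(1/k)$, summation by parts proves (10).

While $k\theta\le1$, the argument of $\psi_{2k}^0$ stays in $[0,k\theta]$, because $E_{-r_k}$ moves vectors toward the real axis. The cosine above is then $1-O(k^2\theta^2)$, so $|\psi_{2k}^0|\asymp k^\lambda$. Also $\|\Phi_{k,k'}\|\le w_k/w_{k'}$ always. Use these bounds up to $k\asymp1/\theta$, and (10) afterwards. ∎

Put $q=\lceil\lambda\rceil$ and $B=12q$. For each $\ell\ge\ell_0$, where $\ell_0$ will be large, set

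$$
N=2^\ell,\qquad \varepsilon=N^{-1/2}\ell^{-2}.
$$

For each $N\le b<2N$, choose a sign $\xi_b$ and change two coefficients of $\nu_a$:

$$
\gamma_{2(bB+4q)}=\xi_b\varepsilon,\qquad \gamma_{2(bB+8q)}=-\xi_b\varepsilon.
$$

All other coefficients are unchanged. This defines $\mu$. For $NB\le k\le2NB$, write the perturbed product from index $2NB$ to index $2k$ as $\Phi_{k,NB}Q_k$. The matrices $Q_k$ depend only on the signs of this dyadic range.

**Lemma 7.** *The signs can be chosen so that, for all $\theta$, all $NB\le k\le2NB$ and all $0\le i\le B$,*

$$
\|Q_k-I\|\le C\ell^{-3/2},\qquad
\Big\|\sum_{b=N}^{2N-1}\frac{\xi_b}{w_{bB+i}}\Phi_{bB+i,NB}Q_{bB}\Big\|\le CN^{-\lambda}\sqrt{N\ell}. \tag{11}
$$

*Also $Q_{bB+i}=Q_{bB}+O(\varepsilon)$.*

*Proof.* On this range $\Phi_{k,NB}$ and its inverse are bounded. Therefore

$$
Q_{(b+1)B}=\big(I+\xi_b\varepsilon H_b(\theta)+O(\varepsilon^2)\big)Q_{bB},\qquad Q_{bB+i}=(I+O(\varepsilon))Q_{bB},
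$$

where $H_b$ is bounded and does not depend on the signs.

Draw independent uniform signs, fix $\theta$, and stop when $\|Q_{bB}\|$ first exceeds $2$. Apply Azuma's inequality entrywise to the stopped sums $\sum\xi_b\varepsilon H_bQ_{bB}$ and to the stopped sums in (11). With probability at least $1-N^{-2}$, all partial sums of the former are at most $C\varepsilon\sqrt{N\ell}=C\ell^{-3/2}$, and the latter obey (11). The second-order terms total $O(N\varepsilon^2)=O(\ell^{-4})$. For large $\ell_0$, stopping therefore does not occur on this event.

The entries in (11) are trigonometric polynomials in $\theta/2$ of degree $O(N)$. By Bernstein's inequality, their suprema are at most twice their maxima on a grid of $O(N)$ angles. A union bound over this grid completes the proof. ∎

**The density.** Fix such signs. Let $Q^{(\ell)}$ be the final matrix of range $\ell$, and put $u_\ell=\psi_{2NB}$ and $u_\ell^0=\psi_{2NB}^0$. Variation of constants and Lemma 6 show that $e_\ell=|u_\ell-u_\ell^0|/|u_\ell^0|$ satisfies

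$$
e_\ell\le C\sum_{\ell_0\le j<\ell}\|Q^{(j)}-I\|(1+e_j).
$$

By the discrete Gronwall inequality,

$$
\sup_\ell e_\ell(\theta)\le C\sum_{j\ge\ell_0}\|Q^{(j)}(\theta)-I\|\le C\ell_0^{-1/2}. \tag{12}
$$

For $\ell_0$ large in terms of $a$ and $\eta$, the ratios $|u_\ell^0|^2/|u_\ell|^2$ thus lie in $[1-\eta,1+\eta]$. By (10) and (11), they converge locally uniformly on $(0,\pi)$ to a continuous function $g(\cos\theta)$. Taking weak limits of $d\theta/(2\pi|u_\ell|^2)$ gives $d\mu=g\,d\nu_a$.

At $\theta=0$ and $\theta=\pi$ every double step is diagonal, so the two changes in each block cancel and $Q^{(j)}=I$. Dominated convergence in (12) shows that $g$ tends to one at both endpoints. Thus $g$ is continuous on $[-1,1]$.

The same cancellation gives $\psi_{2k}(0)=w_k(1+O(\varepsilon))$ and $\psi_{2k}(\pi)=(-1)^kw_k(1+O(\varepsilon))$. Hence, in range $\ell$,

$$
R_k^\pm(\cos\theta)=\frac{(\pm1)^k(1+O(\varepsilon))}{w_k}\operatorname{Re}(\Phi_{k,NB}Q_ku_\ell),\qquad |u_\ell|\le C|\sin\theta|^{-\lambda}.
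$$

Let $\chi(x)=(1-x^2)^q$, so that $\chi(\cos\theta)|u_\ell|\le C$. Since $B$ is even and $N\varepsilon\le\sqrt N$, Lemma 7 yields

$$
\|\chi R_k^\pm\|_\infty\le CN^{-\lambda},\qquad
\Big\|\sum_{b=N}^{2N-1}\xi_b\,\chi R_{bB+i}^\pm\Big\|_\infty\le CN^{-\lambda}\sqrt{N\ell}. \tag{13}
$$

## B.4 Proofs of Theorem 2 and Corollary 3

The next identity expresses the conflict between the two endpoints.

**Lemma 8.** *If $\ell_0$ is large, there are constants $c_i$ and numbers $|e_{b,i}^\pm|\le C$ such that, for every perturbed block $b$ and every real sequence $\alpha$,*

$$
\alpha_{(b+1)B}-\alpha_{bB}=\sum_\pm\sum_{i=2q}^{10q}\Big(\pm\frac{c_i\xi_b}{\varepsilon}+e_{b,i}^\pm\Big)\big(\chi(L^\pm)\alpha\big)_{bB+i}.
$$

*Proof.* Shift the block to $\{0,\dots,B\}$. The entries of $\chi(L^\pm)\alpha$ with $2q\le i\le10q$ involve only this block. By (4), they form a vector $X(\pm\zeta,\rho)\alpha$, where $\zeta=\xi_b\varepsilon$ and $\rho$ lists the odd Verblunsky coefficients in the block. Note that $\|\rho\|=O(1/N)=O(\varepsilon)$. The matrix

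$$
Y(\zeta,\rho)=\begin{pmatrix}\big(X(\zeta,\rho)+X(-\zeta,\rho)\big)/2\\ \big(X(\zeta,\rho)-X(-\zeta,\rho)\big)/(2\zeta)\end{pmatrix}
$$

is polynomial in $(\zeta,\rho)$ and annihilates constants.

It suffices to show that $\ker Y(0,0)$ contains only constants. Indeed, $Y$ then has a left inverse modulo constants that is smooth near $(0,0)$. Using it to express $\alpha_B-\alpha_0$ in terms of $Y\alpha$ gives the lemma.

Let $Y(0,0)u=0$. Write $(Lu)_k=(u_{k-1}+u_{k+1})/2$ and $(\nabla u)_k=u_{k+1}-u_k$. The upper half of the equation is a linear recurrence of order $4q$. It lets us extend $u$ to $\mathbb Z$ with $\chi(L)u=0$. Therefore $(\nabla u)_k=P_1(k)+(-1)^kP_2(k)$ for polynomials $P_1,P_2$.

Write $(\chi(x)-\chi(y))/(x-y)=\sum_{j<2q}\chi_j(x)y^j$, where $\deg\chi_j=2q-1-j$. Let $\mathbf 1_e$ be the unit vector at $e$. Differentiating (4), the lower half of the equation says that

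$$
\sum_{e\in\{4q,8q\}}\pm\sum_{j<2q}(L^j\nabla u)_e\;\chi_j(L)(\mathbf 1_e+\mathbf 1_{e+1})=0\quad\text{on }[2q,10q],
$$

where the sign depends only on $e$. For the two values of $e$, the vectors in this sum are supported in $[2q+1,6q]$ and $[6q+1,10q]$, respectively. For fixed $e$, their supports have distinct right endpoints. They are therefore linearly independent.

Thus $(L^j\nabla u)_e=0$ for $j<2q$, and then for all $j$, because $\chi(L)u=0$. Applying Chebyshev polynomials of $L$ gives

$$
(\nabla u)_{e+j}+(\nabla u)_{e-j}=0\qquad\text{for all }j\ge0.
$$

So $\nabla u$ is odd about two distinct points, and hence periodic. This forces $P_1$ and $P_2$ to be constant. The cases $j=0,1$ force both to vanish. ∎

*Proof of Theorem 2.* Let $T$ be a bounded operator on $C[-1,1]$ with $Tp_k=\alpha_kp_k$ and $\alpha_k\to0$. Since $\chi$ is even, (4) gives $\chi R_k^\pm=(\chi(L^\pm)R^\pm)_k$. Applying $T$ and evaluating at $\pm1$,

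$$
\big(\chi(L^\pm)\alpha\big)_k=T(\chi R_k^\pm)(\pm1).
$$

Sum Lemma 8 over $N\le b<2N$ and use (13):

$$
|\alpha_{2NB}-\alpha_{NB}|\le C\|T\|N^{-\lambda}\big(\varepsilon^{-1}\sqrt{N\ell}+N\big)\le C\|T\|N^{1/2-a}\ell^{5/2}. \tag{14}
$$

As $a>1/2$ and $\alpha_k\to0$, summing (14) over this and all later dyadic ranges gives

$$
|\alpha_{B2^\ell}|\le C\|T\|\,2^{\ell(1/2-a)}\ell^{5/2}\qquad(\ell\ge\ell_0). \tag{15}
$$

For $T=\Pi^{\rm Ridge}_{\boldsymbol\alpha,\mu}$, take the largest $\ell$ with $B2^\ell<d$. The left side is one, which proves the theorem for large $d$. The remaining values of $d$ follow from $\|T\|\ge1$ by decreasing $c_{a,\eta}$. ∎

*Proof of Corollary 3.* If $T_jf\to f$ uniformly for every continuous $f$, then $\sup_j\|T_j\|<\infty$ by uniform boundedness. Also $\alpha_k^{(j)}\to1$ for each $k$. This contradicts (15) for large $\ell$. ∎

# C Proofs from Section 4

Write $\nu=\nu_a$, and set

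$$
V(x)=d^{-1}\big(\sqrt{1-x^2}+1/d\big)^{m-1},\qquad \Delta(x,y)=1+d\,|\arccos x-\arccos y|.
$$

Let $U$ be the operator on $L^2(\nu)$ with kernel $U(x,y)=\sum_kh(k/d)q_k(x)q_k(y)$. The localization theorem for Jacobi kernels [Petrushev and Xu, 2005, Kyriazis et al., 2008] states that, for every $s>0$,

$$
|U(x,y)|\le C_s\big(V(x)V(y)\big)^{-1/2}\Delta(x,y)^{-s}. \tag{16}
$$

*Proof of Theorem 4.* **Step 1: the empirical measure.** Divide $[-1,1]$ into $d$ intervals of equal length in $\arccos x$. Each such interval $J$ has $\nu(J)\asymp V(y)\ge d^{-m}$ for $y\in J$. Lemma 2 also gives $\sum_{k<2d}p_k^2\le Cd^m$. Let $\mu_n$ be the empirical measure of the inputs. By the scalar and matrix Chernoff inequalities [Tropp, 2015, Theorem 5.1.1], with probability at least $1-\delta/2$,

$$
\mu_n(J)\le2\kappa\nu(J)\quad\text{for all }J,\qquad \|P\|_{\mu_n}^2\ge\|P\|_\nu^2/(2\kappa)\quad\text{for }\deg P<2d.
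$$

Condition on such inputs. For $\varrho\in\{\nu,\mu_n\}$, summing over the intervals gives

$$
\int V(y)^{-1}\Delta(x,y)^{-2}\,d\varrho(y)\le C,\qquad \int|U(x,y)|\Delta(x,y)^m\,d\varrho(y)\le C. \tag{17}
$$

The second bound uses (16) and $V(y)/V(x)\le\Delta(x,y)^{m-1}$.

**Step 2: the estimator's kernel.** Let $U_n:L^2(\nu)\to L^2(\mu_n)$ be $U$ followed by restriction to the sample. Substituting $P=Uv$ turns the penalty in (1) into $\|v\|_\nu^2-\|Uv\|_\nu^2$. Hence

$$
\hat f_n(x)=\frac1n\sum_tk_x(x_t)y_t,\qquad k_x=U_nA^{-1}U(x,\cdot),\qquad A=I-U^2+U_n^*U_n\succeq\frac I{2\kappa}.
$$

Fix $x$ and put $W(y)=\big(1+\epsilon(\Delta(x,y)-1)\big)^m$, where $0<\epsilon<1$. Then $|W(y)/W(y')-1|\le C\epsilon\Delta(y,y')^m$. By (17) and Schur's test, $U$, $U_n$ and $U_n^*$ are bounded, and conjugation by $W$ changes each by at most $C\epsilon$. For a small constant $\epsilon$, it follows that $\|WA^{-1}W^{-1}\|\le4\kappa$. Using (16) and (17),

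$$
\|Wk_x\|_{\mu_n}\le C\|WU(x,\cdot)\|_\nu\le CV(x)^{-1/2},\qquad \|W^{-1}\|_{\mu_n}\le CV(x)^{1/2}.
$$

Thus $\|k_x\|_{L^1(\mu_n)}\le C$ and $\|k_x\|_{L^2(\mu_n)}\le Cd^{m/2}$.

**Step 3: the error.** Estimator (1) reproduces polynomials of degree less than $d$, so its noiseless error is at most $C\mathcal E_\infty(f)$. At each $x$, its noise term is $C\sigma d^{m/2}/\sqrt n$-subgaussian. This term is a polynomial in $x$ of degree less than $2d$. By Bernstein's inequality in $\arccos x$, its supremum is at most twice its maximum on $Cd$ fixed points. A union bound over these points completes the proof. ∎
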